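\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\vopt}{v^{\rm opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\algbox}[2]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}\small\setlength{\parskip}{4pt}\centerline{#1}#2\end{minipage}}\end{center}}

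\title{Polynomially Better Bounds for Sparse Best Rank-$1$ Approximation to Higher-Order Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse best rank-1 approximation (BR1Approx) of an $n\times\cdots\times n$ tensor of order $d\ge3$ maximizes a multilinear form over unit vectors with at most $r$ nonzero entries. Mao and Yang obtained the approximation ratios $r^{-(d-1)/2}$ and $\frac rn\,r^{-(d-2)/2}$, the second being the better one for $r\ge n^{2/3}$. We improve the second ratio by a polynomial factor at every polynomial sparsity level. For each $\theta>0$ there are $\delta>0$ and a deterministic polynomial-time algorithm that returns a feasible point with ratio $\Omega(n^{\delta}\frac rn\,r^{-(d-2)/2})$ whenever $r\le n^{1-\theta}$. A second algorithm raises the worst ratio over all $r$ for third-order tensors from $n^{-2/3}$ to $n^{-9/14-\varepsilon}$. Both algorithms draw their candidates from matrices built in tensor powers of the data.
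\end{abstract}

\section{Introduction}

Data indexed by three or more attributes are stored as tensors, and low-rank decompositions are a standard way to summarize them \cite{kolda}. When the dimensions are large, one often wants each factor to involve few coordinates, so that it selects features and can be interpreted \cite{allen,sun}. The basic step of such a decomposition is the sparse best rank-1 approximation (BR1Approx). It is NP-hard even without the sparsity constraints \cite{hillar}, so it is natural to ask what fraction of the optimal value can be attained in polynomial time.

For dense tensors of order $d$ and dimension $n$, the ratio $n^{-(d-2)/2}$ of \cite{hlz} was improved to $\Omega((\ln n/n)^{(d-2)/2})$ by sphere covering \cite{so,hhjl}. For sparse matrix PCA, Chan, Papailiopoulos and Rubinstein \cite{cpr} obtained $\max\{r^{-1/2},r/n\}\ge n^{-1/3}$; see \cite{lixie} for sparse SVD and \cite{dpz} for semidefinite rounding. For sparse tensors, Mao and Yang \cite{my} gave four algorithms, A--D. The best of their ratios is
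\begin{equation}\label{eq:old}
\max\Big\{r^{-(d-1)/2},\ \frac rn\,r^{-(d-2)/2}\Big\},
\end{equation}
where the two terms come from Algorithms A and B. Applying the dense algorithms to blocks of size $r$ gives $\Omega((r/n)^{d/2}(\ln r/r)^{(d-2)/2})$, which competes with \eqref{eq:old} only when $n/r=O(\ln n)$. We are not aware of a published polynomial improvement of \eqref{eq:old}. Work on planted models \cite{luozhang,choo} suggests that none exists for $r\le\sqrt n$.

We give two algorithms that improve \eqref{eq:old} by polynomial factors. Both are deterministic, make no assumption on the tensor, and return feasible vectors. The first, which is our main result, gains a factor $n^{\delta}$ over Algorithm B for all $r\le n^{1-\theta}$, where $\theta>0$ is arbitrary and $\delta=\delta(\theta)>0$. The second has a larger gain around $r=n^{2/3}$, where \eqref{eq:old} is weakest for $d=3$. Together they improve the exponent in \eqref{eq:old} for every $d\ge3$ and every $r=n^\kappa$ with $9/14<\kappa<1$.

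Algorithm B fixes $d-2$ indices and then solves a matrix problem. We keep three modes, and use the same index once to select a slice and once as a row index of other slices. This produces matrices of small Frobenius norm that remain correlated with a tensor power of a good solution. Certifying an approximation ratio by testing an explicit list of vectors goes back at least to \cite{cpr}. It was developed for hypercontractive matrix norms by Guth, Maldague and Urschel \cite{gmu} and by Hopkins and Tiegel \cite{ht}, who also use Frobenius norms of fourth-order moments. Our passage to tensor powers adapts the classical tensorization of hypercontractive inequalities \cite{bonami,beckner}.

Sect.~\ref{sec:model} sets up the problem. Sect.~\ref{sec:alg} contains the algorithms and their analysis, and Sect.~\ref{sec:concl} lists what remains open.

\section{Sparse Tensor Best Rank-1 Approximation}\label{sec:model}

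We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\otimes$ for the Kronecker product. A matrix with $\|C\|_2\le1$ is a \emph{contraction}. The norm $\|\bw\|_{(k)}$ is the Euclidean norm of the $k$ entries of $\bw$ of largest magnitude. The standard basis vectors are $\e_i$, and $[N]=\{1,\dots,N\}$. As in \cite{my}, $\A\x_1\cdots\x_d$ is the multilinear form of $\A$, and omitting some vectors gives the corresponding partial contraction.

Given a nonzero $\A\in\R^{n\times\cdots\times n}$ of fixed order $d\ge3$ and an integer $1\le r\le n$, the problem is
\begin{equation}\label{eq:prob}
\boxed{\ \vopt=\max\ \A\x_1\cdots\x_d\quad{\rm s.t.}\quad\|\x_j\|=1,\ \|\x_j\|_0\le r,\ 1\le j\le d.\ }
\end{equation}

Most of the work concerns $d=3$, where it is convenient to symmetrize. Put
\[
k=3r,\qquad K=\lceil n/r\rceil,\qquad N=kK,
\]
so that $K\le2n/r$ and $3n\le N\le6n$. For $\bu\in\R^N$, let $\bu^1,\bu^2,\bu^3\in\R^n$ be its first three segments of length $n$. Define a symmetric tensor $\T\in\R^{N\times N\times N}$ by
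\begin{equation}\label{eq:sym}
\T\bu\bv\bw=\sum\A\,\mathbf a^1\mathbf b^2\mathbf c^3,
\end{equation}
where $(\mathbf a,\mathbf b,\mathbf c)$ runs over the six orderings of $(\bu,\bv,\bw)$. Its slices $T_i=\T\e_i$ are symmetric matrices with $T_i\e_j=T_j\e_i$.

Place the three vectors of a maximizer of \eqref{eq:prob} in the three segments, and let $S\subseteq[N]$ be the union of their supports. Then $|S|\le k$. For the analysis only, fix unit vectors $\x,\y\in\R^N$, with $\x$ supported on $S$ and $\y$ unrestricted, that maximize $\lambda=\T\x\x\y$. The norm of a symmetric matrix is attained by its quadratic form up to sign, and the sign can be absorbed in $\y$. Hence $\lambda\ge\vopt>0$. Optimality in $\y$ and in $\x$ gives
\begin{equation}\label{eq:stat}
\sum_i x_iT_i\x=\lambda\y,\qquad \x^\top T_i\y=\lambda x_i\quad(i\in S).
\end{equation}

Tensors of order $m$ and dimension $N$ are identified with vectors indexed by $V=(v_1,\dots,v_m)\in[N]^m$. We put $T_V=T_{v_1}\otimes\cdots\otimes T_{v_m}$ and $x_V=x_{v_1}\cdots x_{v_m}$, and note that $\sum_V|x_V|\le k^{m/2}$. A \emph{matrix of degree $m$} is an $N^m\times N^m$ matrix $C$. For such a matrix we write
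\[
C[\y]=(\y^{\otimes m})^\top C\,\y^{\otimes m}.
\]

\section{Approximation Algorithms and Approximation Bounds}\label{sec:alg}

We take $d=3$ unless stated otherwise, and begin with the tools common to both algorithms. Each algorithm builds a list $\cL$ of pairs of vectors in $\R^N$ and passes it to the following procedure. Fix a partition of $[N]$ into $K$ blocks of size $k$, and let $\bu_B$ be $\bu$ with the entries outside the block $B$ set to zero.

\algbox{Procedure $(\x_1^0,\x_2^0,\x_3^0)={\rm round}(\cL)$}{
1. Add to $\cL$ all pairs $(\e_i,\e_j)$, and all pairs $(\e_i,\z_i)$ with $\z_i$ a leading singular vector of $T_i$.

2. Compute
\[
\nu=\max\ \frac{\|\T\bu_B\bv_{B'}\|_{(k)}}{\|\bu_B\|\,\|\bv_{B'}\|}
\]
over $(\bu,\bv)\in\cL$ and blocks $B,B'$ with $\bu_B,\bv_{B'}\ne0$. By truncation and normalization, obtain $k$-sparse unit vectors with $\T\bar\bu\bar\bv\bar\bw=\nu$.

3. Split every segment of $\bar\bu,\bar\bv,\bar\bw$ into three $r$-sparse pieces with disjoint supports. This expands \eqref{eq:sym} into $162$ terms. Return the three normalized pieces of the largest term.}

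\begin{proposition}\label{prop:round}
The procedure returns a feasible point of \eqref{eq:prob}, and
\[
\A\x_1^0\x_2^0\x_3^0\ge\frac{\nu}{162},\qquad \nu\ge\frac{\vopt}{r}.
\]
\end{proposition}
\begin{proof}
Because of the pairs of basis vectors, $|\A\e_i\e_j\x_3|\le\nu$ for every feasible $\x_3$. Feasible vectors have $\ell_1$ norm at most $\sqrt r$, so $\vopt\le r\nu$. In particular $\nu>0$. The largest term in step 3 is at least $\nu/162$. Its pieces are therefore nonzero, and they have norm at most one.
\end{proof}

Now normalize by setting
\[
O_i=\frac{T_i}{\nu K},\qquad \tau=\frac{\lambda}{\nu K},\qquad \sigma=\frac{\tau}{\sqrt k},
\]
and define $O_V$ like $T_V$. Then \eqref{eq:stat} holds with $O_i,\tau$ in place of $T_i,\lambda$. Proposition~\ref{prop:round} gives
\begin{equation}\label{eq:goal}
\A\x_1^0\x_2^0\x_3^0\ \ge\ \frac{\vopt}{162\,\sigma K\sqrt k}.
\end{equation}
The ratio of Algorithm B corresponds, up to a constant, to $\sigma\le1$. Our aim is to choose $\cL$ so that $\sigma$ is polynomially small.

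\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] If $(\e_i,\bv)\in\cL$, then $\|O_i\bv\|_{(k)}^2\le\|\bv\|^2/K$.
\item[(b)] If $(\bu,\bv)\in\cL$, then $\sum_i(\bu^\top O_i\bv)^2\le K\|\bu\|^2\|\bv\|^2$.
\item[(c)] $\|O_i\|_2\le1$ and $\|O_i\|_F^2\le k$ for all $i$.
\item[(d)] $\sum_{V\in[N]^m}\ip{O_V}{Y}^2\le N^m\|Y\|_F^2$ for every matrix $Y$ of degree $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $(\bu,\bv)\in\cL$, the triangle inequality gives
\[
\|\T\bu\bv\|_{(k)}\le\nu\sum_B\|\bu_B\|\sum_{B'}\|\bv_{B'}\|.
\]
The sum $\sum_B\|\bu_B\|$ is at most $\sqrt K\|\bu\|$, and equals one for a basis vector. This proves (a). Together with $\|\bw\|^2\le K\|\bw\|_{(k)}^2$, it also proves (b), $\|O_i\z_i\|\le\|\z_i\|$, and $\|O_i\e_j\|^2\le1/K$. The last two inequalities give (c).

The $j$-th column of $\sum_iu_iO_i$ is $O_j\bu$. Thus $\bu\mapsto\sum_iu_iO_i$ has norm at most $\sqrt N$ as a map into matrices with the Frobenius norm. Statement (d) is the resulting bound for the adjoint of its $m$-th Kronecker power.
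\end{proof}

To \emph{list} a tensor $Y$ of order $m$ means the following. For every $\ell\in[m]$ and $b_1,\dots,b_{\ell-1},i\in[N]$, add to $\cL$ the pairs $(\e_i,\f)$, where $\f$ runs over the mode-$\ell$ fibers of
\[
(T_{b_1}\otimes\cdots\otimes T_{b_{\ell-1}}\otimes I\otimes\cdots\otimes I)\,Y.
\]
This adds at most $mN^{2m-1}$ pairs. A matrix of degree $m$ is listed as a tensor of order $2m$.

\begin{remark}\label{rem:scale}
The algorithms compute with $T_i$, since $\nu$ is not known in advance. Replacing $T_i$ by $O_i$ multiplies every object they construct by a positive scalar, which does not affect step 2 of the procedure. In the proofs we therefore use $O_i$ throughout.
\end{remark}

\begin{lemma}\label{lem:tensor}
\begin{enumerate}
\item[(a)] If a matrix $C$ of degree $m$ is listed, then $|C[\y]|\le(\sigma^2K)^{-m}\|C\|_F$.
\item[(b)] Let $0<\theta\le1/2$ and $r\le n^{1-\theta}$. If a tensor $Y$ of order $m$ is listed, then for all $b\in[N]^m$ and all weights $0\le w_U\le1$,
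\[
\sum_U(O_bY)_U^2\,w_U\le(4N^{-\theta})^m\,\|Y\|^2\Big(\sum_Uw_U^2\Big)^{\theta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be a listed tensor of order $m$, and fix $b\in[N]^m$. Let $Y_\ell$ be obtained by applying $O_{b_1},\dots,O_{b_\ell}$ to the first $\ell$ modes of $Y$. For $J\in[N]^\ell$, let $\pi_\ell(J)$ be the sum of squares of the entries of $Y_\ell$ whose index begins with $J$. Thus $\pi_0=\|Y\|^2$ and $\pi_m(U)=(O_bY)_U^2$. For $J\in[N]^{\ell-1}$ we have
\begin{equation}\label{eq:fib}
\pi_{\ell-1}(J)=\sum_{\f}\|\f\|^2,\qquad \pi_\ell(J,i)=\sum_{\f}(O_{b_\ell}\f)_i^2,
\end{equation}
where $\f$ runs over the mode-$\ell$ fibers of $Y_{\ell-1}$ whose index begins with $J$. Lemma~\ref{lem:basic}(a) applies to each of these fibers.

(a) By \eqref{eq:fib}, $\sum_{i\in S}\pi_\ell(J,i)\le\pi_{\ell-1}(J)/K$. Hence $\sum_{U\in S^m}\pi_m(U)\le K^{-m}\|Y\|^2$, and so $|\ip{O_bY}{\x^{\otimes m}}|\le K^{-m/2}\|Y\|$ for every $b$. By \eqref{eq:stat},
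\[
\tau^m|\ip{Y}{\y^{\otimes m}}|=\Big|\sum_bx_b\ip{O_bY}{\x^{\otimes m}}\Big|\le(k/K)^{m/2}\|Y\|.
\]
Apply this to $Y=C$, which has order $2m$.

(b) Put $p=1/(1-\theta)$. The $k$ largest of the numbers $(O_{b_\ell}\f)_i^2$ have sum at most $\|\f\|^2/K$. Each of the others is therefore at most $\|\f\|^2/N$. So the vector of these numbers has $\ell_p$ norm at most $(K^{-1}+N^{-\theta})\|\f\|^2$. This is at most $4N^{-\theta}\|\f\|^2$, since $K\ge n^\theta\ge(N/6)^\theta$. By \eqref{eq:fib} and the triangle inequality,
\[
\|\pi_\ell(J,\cdot)\|_{\ell_p}\le4N^{-\theta}\pi_{\ell-1}(J).
\]
Take $p$-th powers, sum over $J$, and iterate. This gives $\|\pi_m\|_{\ell_p}\le(4N^{-\theta})^m\|Y\|^2$. H\"older's inequality finishes the proof, because the conjugate exponent of $p$ is $1/\theta\ge2$ and $w_U^{1/\theta}\le w_U^2$.
\end{proof}

By part (a), an upper bound on $\sigma$ follows from any listed matrix with large $C[\y]$ and small $\|C\|_F$. Such matrices come from the next construction. Let $C$ have degree $m$, and let $G=(G_V)_{V\in[N]^m}$ be a family of matrices of degree $\ell$. For $t\ge2$, define a matrix of degree $t(\ell+m)$ by
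\begin{equation}\label{eq:cyc}
\cyc_t(G,C)=\sum_{V_1,\dots,V_t\in[N]^m}\ \bigotimes_{s=1}^t\big(G_{V_s}\otimes C^\top O_{V_s}O_{V_{s+1}}C\big),\qquad V_{t+1}=V_1.
\end{equation}
Inside the algorithms, \eqref{eq:cyc} is evaluated with $T$ in place of $O$, as in Remark~\ref{rem:scale}.

\begin{lemma}\label{lem:cyc}
Suppose that $C$ is a contraction, $G_V\succeq0$ and $\sum_VG_V\preceq I$. Put $D=\cyc_t(G,C)$ and
\[
F_{VU}=\ip{G_V}{G_U}\ge0,\qquad Z_{VU}=O_VCC^\top O_U,\qquad \Lambda=\sum_{V,U}F_{VU}\tr(Z_{VU})\,Z_{VU}.
\]
Then $D$ is a contraction, $\Lambda\succeq0$, and
\begin{align}
D[\y]&\ge\Big(\sum_VG_V[\y]\,\ip{\x^{\otimes m}}{O_VC\y^{\otimes m}}^2\Big)^t,\label{eq:cyclow}\\
\|D\|_F^2&\le\Big(\sum_{V,U}F_{VU}\|Z_{VU}\|_F^2\Big)\,\|\Lambda\|_2^{\,t-1}.\label{eq:cycup}
\end{align}
\end{lemma}
\begin{proof}
After reordering the Kronecker factors, $D=\sum_\alpha P_\alpha\otimes X_\alpha$, where $P_\alpha\succeq0$, $\sum_\alpha P_\alpha\preceq I$, and each $X_\alpha$ is a contraction. By Cauchy--Schwarz,
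\[
|\bu^\top D\bv|\le\sum_\alpha\|(P_\alpha^{1/2}\otimes I)\bu\|\,\|(P_\alpha^{1/2}\otimes I)\bv\|\le\|\bu\|\,\|\bv\|.
\]

Next put $\bw_V=O_VC\y^{\otimes m}$ and $M=\sum_VG_V[\y]\,\bw_V\bw_V^\top\succeq0$. Then
\[
D[\y]=\sum_{V_1,\dots,V_t}\prod_{s=1}^tG_{V_s}[\y]\,\ip{\bw_{V_s}}{\bw_{V_{s+1}}}=\tr M^t\ge\ip{\x^{\otimes m}}{M\x^{\otimes m}}^t,
\]
which is \eqref{eq:cyclow}.

For \eqref{eq:cycup}, consider the linear map $\Gamma(Y)=\sum_{V,U}F_{VU}\ip{Z_{VU}}{Y}Z_{VU}$ on matrices of degree $m$. It is self-adjoint and positive semidefinite for the Frobenius inner product. Its trace is $\sum_{V,U}F_{VU}\|Z_{VU}\|_F^2$, and $\Gamma(I)=\Lambda$. Cyclicity of the trace gives
\[
\ip{C^\top O_VO_{V'}C}{C^\top O_UO_{U'}C}=\ip{Z_{VU}}{Z_{V'U'}}.
\]
Consequently
\[
\|D\|_F^2=\sum_{V_1,U_1,\dots,V_t,U_t}\ \prod_{s=1}^tF_{V_sU_s}\ip{Z_{V_sU_s}}{Z_{V_{s+1}U_{s+1}}}=\tr\Gamma^t.
\]
It remains to show that every eigenvalue of $\Gamma$ is at most $\|\Lambda\|_2$. We use the standard norm bound for completely positive maps. Let $\mathbf c_{Va}$ be the $a$-th column of $O_VC$, and let $G_V(\omega)$ denote the entries of $G_V$. Then $Z_{VU}=\sum_a\mathbf c_{Va}\mathbf c_{Ua}^\top$ and $F_{VU}=\sum_\omega G_V(\omega)G_U(\omega)$, so
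\[
\Gamma(Y)=\sum_{\omega,a,a'}L_{\omega aa'}YL_{\omega aa'}^\top,\qquad L_{\omega aa'}=\sum_VG_V(\omega)\,\mathbf c_{Va}\mathbf c_{Va'}^\top.
\]
Dropping the subscripts, we get $\Lambda=\sum LL^\top\succeq0$. For unit vectors $\bu,\bv$,
\[
|\bu^\top\Gamma(Y)\bv|\le\|Y\|_2\sum\|L^\top\bu\|\,\|L^\top\bv\|\le\|Y\|_2\|\Lambda\|_2.
\]
Taking $Y$ to be an eigenvector of $\Gamma$ proves the claim.
\end{proof}

\subsection{The first algorithm}

The first algorithm iterates \eqref{eq:cyc}, starting from the identity. It has two integer parameters, $j\ge1$ and $t\ge2$. Put $m_s=(2t)^s$.

\algbox{Algorithm E: $(\x_1^0,\x_2^0,\x_3^0)={\rm approx\_alg}(\A,r,j,t)$}{
1. Form $\T$. Set $\cL=\emptyset$ and $\mathcal C_0=\{I_N\}$.

2. For $s=0,\dots,j-1$, build a set $\mathcal C_{s+1}$ of matrices of degree $m_{s+1}$ as follows. For every $C\in\mathcal C_s$ and $b\in[N]^{m_s}$:

\quad (i) list every column of $CC^\top T_b$;

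\quad (ii) put $\cyc_t(G,C)$ into $\mathcal C_{s+1}$, where $G_V=(C^\top T_b\e_V)(C^\top T_b\e_V)^\top$.

3. List every matrix in $\mathcal C_j$.

4. Return ${\rm round}(\cL)$.}

Each set $\mathcal C_s$ has at most $N^{m_j}$ elements, and each element is formed and listed with $N^{O(m_j)}$ operations. The total cost is $n^{O((2t)^j)}$, which is polynomial for fixed $j$ and $t$. The output is feasible by Proposition~\ref{prop:round}.

The following lemma describes one round. The degree is multiplied by $2t$, while the bound $H$ on the squared Frobenius norm is raised to a power smaller than $2t$.

\begin{lemma}\label{lem:step}
Let $0<\theta\le1/2$ and $r\le n^{1-\theta}$. Let $C\in\mathcal C_s$, $s<j$, be a contraction of degree $m=m_s$. Suppose that $C[\y]\ge\beta>0$ and that $\|O_VC\|_F^2\le H$ for all $V\in[N]^m$. Then $\mathcal C_{s+1}$ contains a contraction $D$ with
\[
D[\y]\ge(\sigma^m\beta)^{4t},\qquad \|D\|_F^2\le4^{mt}H^{2t-\theta(t-1)}.
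\]
\end{lemma}
\begin{proof}
For every $b$ we have $\sum_VG_V=C^\top O_b^2C\preceq I$, so Lemma~\ref{lem:cyc} applies.

We first bound the Frobenius norm, for arbitrary $b$. The tensors $\f_V=CC^\top O_b\e_V$ are listed, and
\[
F_{VU}=(O_b\f_V)_U^2,\qquad \sum_V\|\f_V\|^2\le\|O_bC\|_F^2\le H.
\]
Since $\|Z_{VU}\|_F^2\le H$, the first factor in \eqref{eq:cycup} is at most $H^2$. For the second factor, put $w_{VU}=|\tr Z_{VU}|/H$ and observe that
\[
\tr Z_{VU}=\ip{O_VC}{O_UC}=\ip{O_VCC^\top}{O_U}.
\]
The first expression gives $w_{VU}\le1$. The second, with Lemma~\ref{lem:basic}(d), gives $\sum_Uw_{VU}^2\le N^m/H$. Each $Z_{VU}$ is a contraction, so Lemma~\ref{lem:tensor}(b) yields
\[
\|\Lambda\|_2\le H\sum_V\sum_U(O_b\f_V)_U^2\,w_{VU}\le H\cdot(4N^{-\theta})^m\cdot H\cdot\Big(\frac{N^m}{H}\Big)^{\theta}=4^mH^{2-\theta}.
\]
The bound on $\|D\|_F^2$ follows from \eqref{eq:cycup}.

We now choose $b$. Put $\z=C\y^{\otimes m}$ and $g_V=\ip{\x^{\otimes m}}{O_V\z}$. By \eqref{eq:stat},
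\[
\sum_Vx_Vg_V=\tau^mC[\y]\ge\tau^m\beta.
\]
Since $\|\x\|_{\ell_{4/3}}\le k^{1/4}$, H\"older's inequality gives $\sum_Vg_V^4\ge k^{-m}\tau^{4m}\beta^4$. The symmetry of $\T$ gives $g_V=\sum_bx_b(O_b\z)_V$. Therefore
\[
\sum_Vg_V^4=\sum_bx_b\sum_V(O_b\z)_V\,g_V^3\le k^{m/2}\max_b\Big(\sum_V(O_b\z)_V^2\,g_V^2\Big)^{1/2}\Big(\sum_Vg_V^4\Big)^{1/2}.
\]
Take a maximizing $b$. Then $G_V[\y]=(O_b\z)_V^2$, and so
\[
\sum_VG_V[\y]\,g_V^2\ge k^{-m}\sum_Vg_V^4\ge k^{-2m}\tau^{4m}\beta^4=(\sigma^m\beta)^4.
\]
Now apply \eqref{eq:cyclow}.
\end{proof}

\begin{theorem}\label{th:E}
Let $d=3$, $0<\theta\le1/2$ and $r\le n^{1-\theta}$. Put
\begin{equation}\label{eq:delta}
\eta=1-\frac{\theta(t-1)}{2t},\qquad \delta=\frac{2\theta-(1-\theta)\eta^j}{2^{j+2}}.
\end{equation}
Then the output of Algorithm E satisfies
\[
\A\x_1^0\x_2^0\x_3^0\ \ge\ \frac{n^\delta}{1200}\cdot\frac{\sqrt r}{n}\,\vopt.
\]
For $t=2$ and $j=\lceil\frac4\theta\ln\frac1\theta\rceil$, one has $\delta\ge\theta/2^{j+2}>0$.
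\end{theorem}
\begin{proof}
Put $h_s=(1-\theta)\eta^s$ and
\[
\beta_s=\sigma^{(2^{s+1}-2)m_s},\qquad H_s=(2^{s+1}N^{h_s})^{m_s}.
\]
The matrix $C_0=I_N$ satisfies the hypotheses of Lemma~\ref{lem:step} with $\beta_0=1$ and $H_0$, because $\|O_i\|_F^2\le k\le3n^{1-\theta}\le2N^{1-\theta}$.

Suppose that $C_s\in\mathcal C_s$ satisfies them with $\beta_s$ and $H_s$. Since $m_{s+1}=2tm_s$, the lemma gives a contraction $C_{s+1}\in\mathcal C_{s+1}$ with
\begin{align*}
C_{s+1}[\y]&\ge\sigma^{4tm_s(2^{s+1}-1)}=\beta_{s+1},\\
\|C_{s+1}\|_F^2&\le\big(2\,(2^{s+1}N^{h_s})^\eta\big)^{m_{s+1}}\le H_{s+1}.
\end{align*}
As $\|O_VC_{s+1}\|_F\le\|C_{s+1}\|_F$, the induction continues up to $C_j$.

The matrix $C_j$ is listed, so Lemma~\ref{lem:tensor}(a) gives $\beta_j\le(\sigma^2K)^{-m_j}H_j^{1/2}$. Take $m_j$-th roots and use $K\ge n^\theta$ and $N\le6n$. We obtain
\[
\sigma^{2^{j+1}}\le K^{-1}(2^{j+1}N^{h_j})^{1/2}\le(6\cdot2^{j+1})^{1/2}\,n^{h_j/2-\theta}.
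\]
Thus $\sigma\le2n^{-\delta}$. Insert this and $K\sqrt k\le2\sqrt3\,n/\sqrt r$ into \eqref{eq:goal}, and note that $162\cdot4\sqrt3<1200$.

Finally, for $t=2$ and the stated $j$ we have $\eta^j\le e^{-j\theta/4}\le\theta$.
\end{proof}

For general $d$, run the algorithm on every nonzero third-order subtensor $\A\e_{i_1}\cdots\e_{i_{d-3}}$. Keep the best result, and return it together with $\e_{i_1},\dots,\e_{i_{d-3}}$. This multiplies the cost by $n^{d-3}$.

\begin{theorem}\label{th:main}
For every $d\ge3$ and $0<\theta\le1/2$ there are fixed parameters $j,t$ and a number $\delta>0$, depending only on $\theta$, with the following property. For all $n$ and all $r\le n^{1-\theta}$, Algorithm E returns in polynomial time a feasible point of \eqref{eq:prob} with
\[
\A\x_1^0\cdots\x_d^0\ \ge\ \frac{n^\delta}{1200}\cdot\frac rn\cdot\frac{\vopt}{\sqrt{r^{d-2}}}.
\]
\end{theorem}
\begin{proof}
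As in \cite{my}, expand the first $d-3$ vectors of a maximizer in the standard basis. Each has $\ell_1$ norm at most $\sqrt r$. Hence one of the subtensors has optimal value at least $r^{-(d-3)/2}\vopt$. Apply Theorem~\ref{th:E} to it.
\end{proof}

\subsection{The second algorithm}

Near $r=n^{2/3}$ it is more efficient to apply \eqref{eq:cyc} once, with a family $G$ built from two fibers.

\algbox{Algorithm F: $(\x_1^0,\x_2^0,\x_3^0)={\rm approx\_alg}(\A,r,t)$}{
1. Form $\T$. Set $\cL=\emptyset$ and list every fiber $T_v\e_u$.

2. For each $i\in[N]$, form the matrices
\[
G_u=\sum_{v}(T_i\e_v)(T_i\e_v)^\top\otimes(T_v\e_u)(T_v\e_u)^\top,\qquad u\in[N],
\]
and do the following:

\quad (i) compute a leading unit eigenvector $\bxi$ of $\sum_{u,u'}\ip{G_u}{G_{u'}}\ip{T_u}{T_{u'}}T_uT_{u'}$, and add all pairs $(T_u\bxi,\bxi)$ to $\cL$;

\quad (ii) list the matrix $\cyc_t(G,I_N)$.

3. Return ${\rm round}(\cL)$.}

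The matrices listed in step 2 have degree $3t$, so the cost is $n^{O(t)}$. For the analysis, define for a nonnegative $N\times N$ matrix $W$
\[
(\Psi W)_{vv'}=\sum_{u,u'}\ip{O_v\e_u}{O_{v'}\e_{u'}}^2\,W_{uu'}.
\]

\begin{lemma}\label{lem:psi}
In Algorithm F, suppose that $W$ has entries at most $\alpha$ and row sums at most $\rho$. Then $\Psi W$ has entries at most $\max\{k\alpha,\rho\}/K$ and row sums at most $k\rho$.
\end{lemma}
\begin{proof}
Put $\f=O_v\e_u$, which is listed. A row of $W$ divided by $\max\{\alpha,\rho/k\}$ has entries in $[0,1]$ and sum at most $k$. Hence, by Lemma~\ref{lem:basic}(a),
\[
\sum_{u'}(O_{v'}\f)_{u'}^2\,W_{uu'}\le\max\{\alpha,\rho/k\}\,\|O_{v'}\f\|_{(k)}^2\le\max\{\alpha,\rho/k\}\,\frac{\|\f\|^2}{K}.
\]
Summing over $u$ and using $\|O_v\|_F^2\le k$ gives the first claim. Since $O_{v'}\e_{u'}=O_{u'}\e_{v'}$, we also have
\[
\sum_{v'}\ip{\f}{O_{v'}\e_{u'}}^2=\|O_{u'}\f\|^2\le\|\f\|^2.
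\]
Multiplying by $W_{uu'}$ and summing over $u'$ and $u$ gives the second claim.
\end{proof}

\begin{theorem}\label{th:F}
Let $d=3$ and $t\ge2$. There is an absolute constant $c>0$ such that the output of Algorithm F satisfies
\[
\A\x_1^0\x_2^0\x_3^0\ \ge\ c\,n^{-\frac1{8t}}\min\Big\{\frac{r^{1/6}}{n^{3/4}},\ \frac{r^{1/24}}{n^{2/3}}\Big\}\,\vopt.
\]
Moreover, $\A\x_1^0\x_2^0\x_3^0\ge c\,n^{-\frac9{14}-\frac1{8t}}\,\vopt$ for every $1\le r\le n$.
\end{theorem}
\begin{proof}
Choose $i\in S$ with $x_i^2\ge1/k$, and let $D=\cyc_t(G,I_N)$ be the matrix built from this $i$. We have
\[
\sum_uG_u=\sum_v(O_i\e_v)(O_i\e_v)^\top\otimes O_v^2\preceq O_i^2\otimes I\preceq I,
\]
so Lemma~\ref{lem:cyc} applies.

For $v\in S$, Cauchy--Schwarz and \eqref{eq:stat} give
\[
\sum_{u\in S}(O_v\y)_u^2\,x_u^2\ge\frac{(\x^\top O_v\y)^2}{k}=\sigma^2x_v^2.
\]
Also $G_u[\y]=\sum_v(O_i\y)_v^2(O_v\y)_u^2$. Keep only the terms with $u,v\in S$ and use the last inequality twice. This gives
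\[
\sum_uG_u[\y]\,(\x^\top O_u\y)^2\ge\tau^2\sum_{v\in S}(O_i\y)_v^2\sum_{u\in S}(O_v\y)_u^2\,x_u^2\ge\tau^2\sigma^4x_i^2\ge\sigma^6.
\]
By \eqref{eq:cyclow}, $D[\y]\ge\sigma^{6t}$.

We turn to $\|D\|_F$. Here $Z_{uu'}=O_uO_{u'}$, and $\bxi$ is a leading eigenvector of $\Lambda\succeq0$. Put
\[
W_{uu'}=|\ip{O_u}{O_{u'}}|\cdot|\ip{O_u\bxi}{O_{u'}\bxi}|.
\]
Then
\[
\|\Lambda\|_2=\bxi^\top\Lambda\bxi\le\sum_{u,u'}\ip{G_u}{G_{u'}}W_{uu'}=(\Psi^2W)_{ii}.
\]
By Lemma~\ref{lem:basic}(c), the entries of $W$ are at most $k$. By Cauchy--Schwarz and parts (d) and (b) of that lemma, its row sums are at most $\sqrt{Nk}\cdot\sqrt K=kK$. Lemma~\ref{lem:psi} shows that $\Psi W$ has entries at most $\max\{k^2/K,k\}$ and row sums at most $k^2K$. A second application gives
\[
\|\Lambda\|_2\le Q:=\max\{k^3/K^2,\ k^2\}.
\]
The first factor in \eqref{eq:cycup} is at most $N\|\sum_uG_u\|_F^2\le N^3$. Since $Q\ge1$, we get $\|D\|_F^2\le N^3Q^t$.

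Lemma~\ref{lem:tensor}(a) now gives $\sigma^{6t}\le(\sigma^2K)^{-3t}N^{3/2}Q^{t/2}$, that is,
\[
\sigma K\sqrt k\le N^{\frac1{8t}}K^{3/4}k^{1/2}Q^{1/24}=N^{\frac1{8t}}\max\{K^{2/3}k^{5/8},\ K^{3/4}k^{7/12}\}.
\]
The first bound follows from \eqref{eq:goal}, with $k=3r$, $K\le2n/r$ and $N\le6n$.

If $r\ge n^{9/14}$, the minimum in that bound is at least $\min\{n^{-9/14},n^{-215/336}\}=n^{-9/14}$. If $r\le n^{9/14}$, the second bound follows from Proposition~\ref{prop:round}.
\end{proof}

The enumeration of subtensors used for Theorem~\ref{th:main} extends this to every order.

\begin{theorem}\label{th:Fd}
Let $d\ge3$, $\varepsilon>0$ and $t\ge\max\{2,1/(8\varepsilon)\}$. Then Algorithm F returns a feasible point of \eqref{eq:prob} with
\[
\A\x_1^0\cdots\x_d^0\ \ge\ c\,n^{-\varepsilon}\min\Big\{\frac{r^{1/6}}{n^{3/4}},\ \frac{r^{1/24}}{n^{2/3}}\Big\}\,\frac{\vopt}{\sqrt{r^{d-3}}}.
\]
\end{theorem}

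Table~\ref{tab} compares the bounds. Write $r=n^\kappa$. Algorithm F has a better exponent than both A and B for $9/14<\kappa<8/11$. Algorithm E has a better exponent than both for $2/3\le\kappa<1$. Mao and Yang conjectured that the best ratio might be of order $(r/n)^{d/2}(\ln n/n)^{(d-2)/2}$. In these ranges that quantity is already smaller than \eqref{eq:old}, so our bounds exceed it as well.

\begin{table}[ht]
\centering
\caption{Approximation ratios up to constants. For order $d$, multiply each entry by $r^{-(d-3)/2}$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Algorithm & Ratio for $d=3$ & Range\\
\midrule
A \cite{my} & $1/r$ & all $r$\\
B \cite{my} & $\sqrt r/n$ & all $r$\\
E & $n^{\delta(\theta)}\sqrt r/n$ & $r\le n^{1-\theta}$\\
F & $n^{-\varepsilon}\min\{r^{1/6}n^{-3/4},\ r^{1/24}n^{-2/3}\}$ & all $r$\\
\midrule
Best of A--D \cite{my} & $n^{-2/3}$ & worst $r$\\
F & $n^{-9/14-\varepsilon}$ & worst $r$\\
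\bottomrule
\end{tabular}
\end{table}

We close with the limits of these results. The exponent in \eqref{eq:delta} is small: for $\theta=1/4$, $j=4$ and large $t$ it is about $9\cdot10^{-4}$, and our general lower bound for it is $\exp(-O(\theta^{-1}\ln\theta^{-1}))$. We do not claim that either bound is tight. The running times are polynomials of high degree, so the algorithms are of theoretical interest, and we report no experiments. As in \cite{my}, we count arithmetic operations and leading eigenvector computations. Vectors that attain the leading singular value within a constant factor would suffice, at the price of different constants.

\section{Conclusions}\label{sec:concl}

Reducing sparse tensor BR1Approx to its matrix slices and truncating singular vectors loses the factor $\frac nr\,r^{(d-2)/2}$. We showed that for $d\ge3$ this loss can be reduced by a polynomial factor whenever $r\le n^{1-\theta}$. We also showed that third-order tensors admit the ratio $n^{-9/14-\varepsilon}$ at all sparsity levels. Our arguments do not improve \eqref{eq:old} for $r\le n^{9/14}$ or for $r=n^{1-o(1)}$. It would be interesting to know whether $\delta$ can be taken polynomial in $\theta$, and whether the lists can be shortened enough to initialize iterative methods in practice.

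\end{document}
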